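# LINEARITY, STABILITY AND THE SECOND ORDER MAXIMUM ENTROPY PRINCIPLE IN NEURONAL NETWORKS OF ARBITRARY SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second order maximum entropy model describes a group of neurons by its firing rates and pairwise correlations. Xu, Bi, Zhou and Cai showed that, for a fixed number $n$ of neurons whose conditional firing probabilities add exactly linearly with increments of size at most $\delta$, this model misses a fraction $1-f_I=O(\delta^2)$ of the multi-information. We prove a version of their theorem that is uniform in $n$, does not require exact linearity, and has a converse. We assume that the eigenvalues of the covariance matrix are bounded away from zero and infinity, and that a stability index $\Theta$, determined by the rates and correlations, stays below $1$ by a fixed margin. Then
$$c\rho-Cs\le 1-f_I\le C(\rho+s^2),$$
where $\rho$ measures the departure from linearity, $s^2$ is the largest sum of squared covariances between one neuron and the others, and the constants do not depend on $n$. The threshold $\Theta=1$ is sharp: if $\Theta$ exceeds $1$ by a fixed margin and the sum of all squared pairwise covariances is bounded, then $f_I$ stays away from $1$ as $\rho,s\to0$. For homogeneous, exactly linear networks with positive increments, we compute the limit of $f_I$ on both sides of the threshold.

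## 1. Introduction

In one time bin, a group of $n$ neurons can display $2^n$ firing patterns, far too many for their probabilities to be measured when $n$ is large. The second order maximum entropy (MaxEnt) model replaces these probabilities by $O(n^2)$ rates and correlations. Its performance is usually reported as the fraction $f_I$ of the multi-information that it captures. This fraction is close to one for small groups of retinal cells [16, 17], while larger groups can require higher order terms [7]. One would therefore like a criterion for the success of the model that remains valid as the group grows.

Roudi, Nirenberg and Latham [15] expanded $f_I$ in the expected number of spikes per bin, and warned against extrapolating from small groups. Azhar and Bialek [2] examined expansions in the correlations, and Barreiro et al. [3] studied particular circuits. The closest work is that of Xu, Bi, Zhou and Cai [18]. Their *linearity condition* requires the increments in the firing probability of a neuron, induced by other active neurons, to add up. They showed that it makes the effective interactions of order $k$ as small as $O(\delta^{k-1})$, where $\delta$ is the largest increment, and concluded that $1-f_I=O(\delta^2)$ [18, Theorems 6.1 and 6.2]. The condition was later examined in cortical recordings under the name of the probability polling state [19].

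This conclusion leaves three questions open. First, it is an expansion at fixed $n$, whose leading coefficient grows with $n$ and whose remainder is not controlled in $n$. Second, it uses exact linearity, and it is observed in [18] that small deviations destroy the hierarchy of interactions. Third, it does not say whether linearity is needed.

In this work, we answer these questions for distributions whose covariance eigenvalues lie in a fixed interval $[\eta,\eta^{-1}]$. No homogeneity or coupling architecture is assumed. We introduce a nonlinearity index $\rho\in[0,1]$, which vanishes under the linearity condition, and a stability index $\Theta$, which depends only on rates and correlations. Our main result, Theorem 5.1, states that if $\Theta\le1-\gamma$, then
$$c\rho-Cs\le 1-f_I\le C(\rho+s^2),\qquad s^2=\max_i\sum_{j\ne i}\operatorname{Cov}(\sigma_i,\sigma_j)^2,$$
where $\sigma_i$ is the state of neuron $i$ and $c,C>0$ depend only on $\eta$ and $\gamma$. Thus, for stable networks with $s\to0$, approximate linearity is necessary and sufficient for $f_I\to1$, however $n$ varies. For exactly linear networks with conditional probabilities bounded away from $0$ and $1$, an explicit spectral condition for stability gives $1-f_I\le C\min\{n\delta^2,\delta\}$. This contains the estimate of [18].

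We also show that stability cannot be omitted. If $\Theta\ge1+\gamma$ and the sum of all squared pairwise covariances is bounded, then $f_I$ stays away from one as $\rho,s\to0$. There are exactly linear homogeneous networks with $\delta\to0$ for which the limit of $f_I$ is arbitrarily close to zero. The cause is a second mode of the fitted model. This bimodality was described by Rostami, Porta Mana and Helias [14]; see also [5] for homogeneous MaxEnt models of large recordings.

Dimension-free estimates are known for the mean field approximation of a given Ising model [1, 9], and fluctuations around that approximation are studied in [6]. Our problem differs in that the observed distribution is arbitrary, and the error must be much smaller than that of any product approximation. We use the sequential coupling familiar from Marton's transportation method [12], and treat relative entropy as the cost of a control, in the spirit of [4].

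Section 2 fixes the setting, and Section 3 introduces the two indexes. Section 4 proves the comparison estimate on which the general results rest, and Section 5 derives those results. Section 6 treats homogeneous networks. Sections 7 and 8 contain a discussion and the conclusion. A moment matching construction is given in the Appendix.

## 2. The MaxEnt model

Let $\sigma\in\{0,1\}^n$ have distribution $P$, and write
$$r=E\sigma,\quad \xi=\sigma-r,\quad \Sigma=E\xi\xi^T,\quad v_i=r_i(1-r_i),\quad V=\operatorname{diag}(v_i).$$
Let $P_1$ be the product distribution with mean $r$. Let $P_2$ maximize the entropy $S$ among distributions with mean $r$ and covariance $\Sigma$. With $D(\cdot\|\cdot)$ denoting the Kullback–Leibler divergence, set
$$D_m=S(P_m)-S(P)=D(P\|P_m),\qquad f_I=1-D_2/D_1 .$$
We assume $P\neq P_1$ whenever $f_I$ appears.

Suppose that $\nu$ has mean $r$ and covariance $\Sigma$, and that $Q$ is a distribution whose logarithm is a polynomial of degree at most two. Then $D(P\|Q)-D(\nu\|Q)=S(\nu)-S(P)$. Applying this both to $\nu$ and to $P_2$ gives
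$$D(P\|Q)-D(\nu\|Q)\le D_2\le D(P\|Q).\tag{2.1}$$

Our standing assumption is that, for some $\eta>0$,
$$\eta I\preceq\Sigma\preceq\eta^{-1}I.\tag{2.2}$$
In particular, $r_i\in[\eta,1-\eta]$. We measure the strength of correlations by
$$s_i^2=\sum_{j\ne i}\Sigma_{ij}^2,\qquad s=\max_i s_i,\qquad \Gamma_2=\sum_i s_i^2,\qquad \Gamma_4=\sum_i s_i^4 .$$
Note that $s\le\eta^{-1}$ and $\Gamma_4\le s^2\Gamma_2$. For example, if each neuron is correlated with at most $K$ others, with covariances $O(1/K)$, then $s^2=O(1/K)$ for every $n$.

We write $|\cdot|$ for the Euclidean norm, and $\|X\|^2=E|X|^2$ for a random vector $X$. The operator and Frobenius norms are $\|\cdot\|_{op}$ and $\|\cdot\|_F$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\eta$ and on the margin $\gamma\in(0,1)$ used below.

Let $d(y\|q)$ be the divergence between Bernoulli distributions with means $y$ and $q$. We use the standard bounds
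$$2(y-q)^2\le d(y\|q)\le\frac{(y-q)^2}{q(1-q)}.\tag{2.3}$$

## 3. Indexes of linearity and stability

### 3.1. The nonlinearity index

Let $\pi_i=P(\sigma_i=1\mid\sigma_j,\ j\ne i)$. The linearity condition of [18], imposed on every neuron, reads
$$\pi_i=p_i+\sum_{j\ne i}\delta_{ij}\sigma_j.\tag{3.1}$$
In general, let $\varepsilon_i^2$ be the least mean square error in approximating $\pi_i$ by an affine function of the other neurons.

For a two-sided result, it is better to reveal the neurons one at a time, in any fixed order. Put
$$m_i=P(\sigma_i=1\mid\sigma_1,\dots,\sigma_{i-1}),\qquad a_i=m_i-r_i .$$
Let $B$ be the strictly lower triangular matrix such that $(B\xi)_i$ is the least squares linear predictor of $\xi_i$ from $\xi_1,\dots,\xi_{i-1}$. It is also the least squares linear predictor of $a_i$. Define
$$e=a-B\xi,\qquad \mathcal N=\mathcal N(P)=\|e\|^2,\qquad \rho=\mathcal N/\|a\|^2.\tag{3.2}$$
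Thus $\rho\in[0,1]$ is the fraction of the variance of the conditional probabilities that linear summation leaves unexplained. Distributions with $\mathcal N=0$ form the conditional linear family of Qaqish [13]. Lemma 3.2 shows that (3.1) implies $\mathcal N=0$.

### 3.2. The stability index

Let
$$J=V^{-1}-\Sigma^{-1},\qquad Q(x)\propto P_1(x)\exp\Big(\tfrac12(x-r)^TJ(x-r)\Big).\tag{3.3}$$
The matrix $J$ is the linear response estimate of the pairwise interactions [10]. For $r+u\in[0,1]^n$, put $\psi_i(u_i)=d(r_i+u_i\|r_i)$ and $\Psi(u)=\sum_i\psi_i(u_i)$. Define
$$\Theta=\sup_{u\ne0,\ r+u\in[0,1]^n}\frac{u^TJu}{2\Psi(u)}.\tag{3.4}$$
When $\Theta<1$, every displacement of the firing rates costs more relative entropy than it gains in pairwise energy.

To estimate $\Theta$, let
$$\kappa_c(q)=\frac{2q(1-q)}{1-2q}\log\frac{1-q}{q},\qquad \kappa_c(1/2)=1,$$
so that $0<\kappa_c\le1$. An inequality of Hoeffding [8], whose dual form is that of Kearns and Saul [11], states that
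$$d(y\|q)\ge\kappa_c(q)\frac{(y-q)^2}{2q(1-q)}\quad(0\le y\le1),\qquad\text{with equality at }y=1-q.\tag{3.5}$$
If $\lambda\ge1$ is the largest eigenvalue of the correlation matrix, then $J\preceq(1-\lambda^{-1})V^{-1}$. Hence
$$\Theta\le\frac{1-\lambda^{-1}}{\min_i\kappa_c(r_i)}.\tag{3.6}$$
Equality holds if all rates are equal and all correlation coefficients are equal and positive, as one sees by taking $u$ constant.

### 3.3. Basic estimates

Put $G=(I-B)^{-1}$ and $W=G-I$. The entries of $(I-B)\xi$ are uncorrelated, so
$$\Sigma=GTG^T,\qquad T=\operatorname{diag}(t_i).$$
This triangular factorization defines $B,G,W,T$ for any positive definite matrix.

**Lemma 3.1.** *Let $\Sigma$ be a symmetric matrix with diagonal part $V$, satisfying (2.2). Then $G^{\pm1}$, $T^{\pm1}$ and $J$ have operator norm at most $C$. The $i$th row and the $i$th column of each of $B,W,J$ have norm at most $Cs_i$. Moreover, $|v_i-t_i|+|J_{ii}|\le Cs_i^2$.*

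*Proof.* The number $t_i$ is the minimum of $y^T\Sigma y$ over vectors with $y_i=1$ and $y_j=0$ for $j>i$. So $t_i\in[\eta,\eta^{-1}]$, and the operator bounds follow from (2.2).

Let $\Sigma_{<i}$ be the leading block of size $i-1$, and let $q_i=(\Sigma_{ji})_{j<i}$. The nontrivial part of the $i$th row of $B$ is $q_i^T\Sigma_{<i}^{-1}$, which has norm at most $s_i/\eta$. Also
$$v_i-t_i=q_i^T\Sigma_{<i}^{-1}q_i\in\big[\eta|q_i|^2,\ \eta^{-1}|q_i|^2\big].\tag{3.7}$$
The identities
$$W=BG,\qquad WT=(\Sigma-V)+(V-T)-\Sigma B^T,\qquad B=G^{-1}W$$
give, in turn, the bounds on the rows of $W$, the columns of $W$, and the columns of $B$. The formula $J=V^{-1}(\Sigma-V)\Sigma^{-1}$ bounds the rows of the symmetric matrix $J$. Substituting $\Sigma^{-1}=V^{-1}-J$ into it gives $J_{ii}=-v_i^{-1}((\Sigma-V)J)_{ii}$, so $|J_{ii}|\le Cs_i^2$. ∎

From now on, we generate $\sigma$ recursively by $\sigma_i=\mathbf 1\{U_i\le m_i\}$, where the $U_i$ are independent and uniform on $[0,1]$. A bounded random vector $w$ is *predictable* if each $w_i$ is a function of $U_1,\dots,U_{i-1}$. Multiplication by a lower triangular matrix preserves predictability. The entries of $M=\sigma-m$ are martingale differences bounded by one. Since $(I-B)\xi=M+e$, we have
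$$\xi=GM+Ge,\qquad a=WM+Ge.\tag{3.8}$$

**Lemma 3.2.** *Under (2.2), the following hold.*

(a) $2\|a\|^2\le D_1\le\eta^{-1}\|a\|^2$ *and* $\eta\Gamma_2/2\le\|a\|^2-\mathcal N\le\Gamma_2/(2\eta)$.

(b) $\sum_iEa_i^4\le C(\mathcal N+\Gamma_4)$.

(c) $E[w^T\Sigma^{-1}\xi]=E[(G^{-1}w)^TT^{-1}e]$ *for every predictable $w$.*

(d) $\mathcal N\le C\sum_i\varepsilon_i^2$.

*Proof.* (a) The chain rule gives $D_1=E\Psi(a)$, to which (2.3) applies. By orthogonality, $\|a\|^2-\mathcal N=\|B\xi\|^2=\sum_i(v_i-t_i)$. Now use (3.7).

(b) By the Azuma–Hoeffding inequality and Lemma 3.1, $E(WM)_i^4\le Cs_i^4$. Since $|a_i|\le1$, considering which term in (3.8) is larger in absolute value gives
$$a_i^4\le16(WM)_i^4+4(Ge)_i^2 .$$
Take expectations and sum over $i$.

(c) We have $w^T\Sigma^{-1}\xi=(G^{-1}w)^TT^{-1}(M+e)$. The term containing $M$ has mean zero, because $G^{-1}w$ is predictable.

(d) Let $\tau_i=1/(\Sigma^{-1})_{ii}\ge\eta$. Then $\tau_i(\Sigma^{-1}\xi)_i=\sigma_i-\hat\pi_i$, where $\hat\pi_i$ is affine in the other neurons. This difference is centered and orthogonal to $\xi_j$ for $j\ne i$. Hence $\hat\pi_i$ is the best affine approximation of $\pi_i$. Apply (c) to $w=Ge$, whose $i$th entry depends only on $\sigma_1,\dots,\sigma_{i-1}$:
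$$\eta\mathcal N\le E[e^TT^{-1}e]=\sum_i\tau_i^{-1}E[w_i(\pi_i-\hat\pi_i)]\le C\sqrt{\mathcal N}\Big(\sum_i\varepsilon_i^2\Big)^{1/2}.\qquad∎$$

## 4. Comparison of two firing distributions

For any distribution $\nu$ on $\{0,1\}^n$, let $m_i^\nu(x)=\nu(x_i=1\mid x_1,\dots,x_{i-1})$, and define
$$F(\nu)=D(\nu\|P_1)-\tfrac12E_\nu(x-r)^TJ(x-r),\qquad \mathcal L(\nu)=E_\nu\big|m^\nu(x)-r-B(x-r)\big|^2 .$$
These functionals depend on $P$ only through $r$ and $\Sigma$, and $\mathcal L(P)=\mathcal N$. The functional $F$ is convex. For the model $Q$ of (3.3),
$$D(\nu\|Q)=F(\nu)-F(Q).\tag{4.1}$$

**Theorem 4.1.** *Assume (2.2), and put $\mathcal E=\mathcal N+\Gamma_4$. Every $\nu$ satisfies*
$$|F(\nu)-F(P)|\le C\big(\mathcal L(\nu)+\mathcal E\big).\tag{4.2}$$
*If also $\Theta\le1-\gamma$, then every $\nu$ satisfies*
$$F(\nu)-F(P)\ge c\,\mathcal L(\nu)-C\mathcal E.\tag{4.3}$$

*Proof.* **Step 1: the coupling.** Generate $x\sim\nu$ from the same uniform variables as $\sigma$, by $x_i=\mathbf 1\{U_i\le m_i^\nu(x)\}$. Write
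$$w=m^\nu(x)-m(\sigma),\qquad x-\sigma=w+N .$$
Then $w$ is predictable, and the $N_i$ are martingale differences. Given the past, $x_i-\sigma_i$ equals $\operatorname{sign}w_i$ with probability $|w_i|$, and is zero otherwise. Consequently,
$$EN_i^2\le E|w_i|,\qquad |EM_iN_i|\le E|w_i|,\qquad EN_iN_j=EM_iN_j=0\quad(i\ne j).\tag{4.4}$$
Put $\omega=\sum_is_i^2E|w_i|$. Lemma 3.1 and the Cauchy–Schwarz inequality give
$$\|JN\|^2+\|BN\|^2\le C\omega,\qquad \omega\le\sqrt{\mathcal E}\,\|w\|.\tag{4.5}$$

Call a quantity *negligible* if, for each $\epsilon>0$, its absolute value is at most $\epsilon\|w\|^2+C_\epsilon\mathcal E$, where $C_\epsilon$ depends only on $\epsilon,\eta,\gamma$. By Young's inequality, the quantities $\sqrt{\mathcal E}\|w\|$, $\omega$ and $(\|w\|+\sqrt{\mathcal E})\sqrt\omega$ are negligible.

The identity $m^\nu(x)-r-B(x-r)=G^{-1}w+e-BN$ therefore yields
$$\mathcal L(\nu)\le C(\|w\|^2+\mathcal E),\qquad \|w\|^2\le C(\mathcal L(\nu)+\mathcal E).\tag{4.6}$$

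**Step 2: the energy.** By (3.8),
$$\begin{aligned}\tfrac12E(x-r)^TJ(x-r)-\tfrac12E\xi^TJ\xi={}&Ew^TJ\xi+\tfrac12Ew^TJw\\&+E(w+Ge)^TJN+EM^TG^TJN+\tfrac12EN^TJN .\end{aligned}$$
By (4.5), the first term on the second line is bounded in absolute value by $C(\|w\|+\sqrt{\mathcal E})\sqrt\omega$. By (4.4), only diagonal entries contribute to the other two. Lemma 3.1 bounds both $J_{ii}$ and $(G^TJ)_{ii}=J_{ii}+\sum_jW_{ji}J_{ji}$ by $Cs_i^2$, so these two terms are bounded by $C\omega$. The whole second line is thus negligible.

Since $w$ is predictable,
$$Ew^TJ\xi=Ew^TV^{-1}a-Ew^T\Sigma^{-1}\xi,$$
and the last term is negligible by Lemma 3.2(c). The chain rule gives $D(\nu\|P_1)=E\Psi(a+w)$ and $D(P\|P_1)=E\Psi(a)$. Hence
$$F(\nu)-F(P)=\sum_iER_i-\tfrac12Ew^TJw+\text{negligible},\tag{4.7}$$
where $R_i=\psi_i(a_i+w_i)-\psi_i(a_i)-a_iw_i/v_i$.

**Step 3: the entropy.** Take $\theta=1/2$ for the proof of (4.2), and $\theta=1-\gamma/2$ for the proof of (4.3). Let $A_i$ be the event $|a_i|\le(1-\theta)\eta$, and put $\tilde w_i=w_i\mathbf 1_{A_i}$.

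On $A_i$, we have $m_i\in[\eta/2,1-\eta/2]$ and
$$R_i=d(m_i+w_i\|m_i)+\big(\psi_i'(a_i)-a_i/v_i\big)w_i .$$
The last term is bounded by $Ca_i^2|w_i|$, because $\psi_i'(0)=0$ and $\psi_i''(0)=1/v_i$. Off $A_i$, the quantity $|R_i|+w_i^2$ is bounded by a constant, and hence by $Ca_i^4$. Lemma 3.2(b) now gives $\|w-\tilde w\|^2\le C\mathcal E$, and turns (4.7) into
$$F(\nu)-F(P)=E\Big[\sum_id(m_i+\tilde w_i\|m_i)-\tfrac12\tilde w^TJ\tilde w\Big]+\text{negligible}.\tag{4.8}$$
By (2.3), the bracket has absolute value at most $C|\tilde w|^2$. Together with (4.6), this proves (4.2).

**Step 4: stability.** On $A_i$, the number $b_i=r_i-\theta a_i/(1-\theta)$ lies in $[0,1]$, and
$$r_i=\theta m_i+(1-\theta)b_i,\qquad r_i+\theta w_i=\theta(m_i+w_i)+(1-\theta)b_i .$$
Thus $r+\theta\tilde w\in[0,1]^n$. Joint convexity of $d$ gives $\psi_i(\theta\tilde w_i)\le\theta\,d(m_i+\tilde w_i\|m_i)$ on $A_i$, and both sides vanish off $A_i$. If $\Theta\le1-\gamma$, the bracket in (4.8) is therefore at least
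$$\Big(\frac1\theta-\frac{1-\gamma}{\theta^2}\Big)\Psi(\theta\tilde w)=\frac{\gamma}{2\theta^2}\Psi(\theta\tilde w)\ge\gamma|\tilde w|^2 .$$
Since $\|\tilde w\|^2\ge\|w\|^2-C\mathcal E$, we obtain $F(\nu)-F(P)\ge\frac\gamma2\|w\|^2-C\mathcal E$. Now (4.6) gives (4.3). ∎

## 5. The network state underlying the second order MaxEnt model

### 5.1. The multi-information fraction of stable networks

To bound $D_2$ from below by (2.1), we need a competitor with exactly the observed moments. The following lemma, proved in the Appendix, supplies one that is nearly linear.

**Lemma 5.1.** *There is $s_0=s_0(\eta)>0$ with the following property. Let $r\in[0,1]^n$, and let $\Sigma$ be any symmetric matrix with diagonal entries $r_i(1-r_i)$ that satisfies (2.2) and $s\le s_0$. Then some distribution $P^*$ on $\{0,1\}^n$ has mean $r$, covariance $\Sigma$, and $\mathcal N(P^*)\le Cs\Gamma_2$.*

We can now prove the main result.

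**Theorem 5.1.** *Let $P\ne P_1$ satisfy (2.2) and $\Theta\le1-\gamma$. Then, for every $n$ and every ordering of the neurons,*
$$c\rho-Cs\le1-f_I\le C(\rho+s^2),\tag{5.1}$$
*where $c,C>0$ depend only on $\eta$ and $\gamma$. Moreover, the explicit pairwise model (3.3) satisfies*
$$D_2\le D(P\|Q)\le C(\mathcal N+\Gamma_4).\tag{5.2}$$

*Proof.* Taking $\nu=Q$ in (4.3), and using (4.1) and (2.1), gives (5.2). By Lemma 3.2(a),
$$\eta\rho\le\mathcal N/D_1\le\rho/2,\qquad \Gamma_2/D_1\le\eta^{-1}.\tag{5.3}$$
Since $\Gamma_4\le s^2\Gamma_2$, the upper bound in (5.1) follows.

If $s>s_0$, the lower bound holds once $C\ge c/s_0$, because $\rho\le1$. Otherwise, let $P^*$ be given by Lemma 5.1. It defines the same $F$, $\mathcal L$ and $\Theta$ as $P$. Apply (4.3) with $P^*$ as the reference distribution and with $\nu=P$. By (2.1) and (4.1),
$$D_2\ge F(P)-F(P^*)\ge c\,\mathcal N(P)-C\big(\mathcal N(P^*)+\Gamma_4\big)\ge c\,\mathcal N(P)-Cs\Gamma_2 .$$
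Divide by $D_1$ and use (5.3). ∎

**Remark 5.1.** Along any sequence of such networks with fixed $\eta,\gamma$ and with $s\to0$, we have $f_I\to1$ if and only if $\rho\to0$. Also, if $\Gamma_2>0$, then Lemma 3.2(a) and (d) give
$$1-f_I\le C\Big(s^2+\frac{\sum_i\varepsilon_i^2}{\sum_is_i^2}\Big).$$
So (3.1) only needs to hold in mean square, with errors small compared with the correlations. No hierarchy of effective interactions is required.

**Corollary 5.1.** *Let $P\neq P_1$ be positive and satisfy (3.1), with all $\pi_i\in[\eta_0,1-\eta_0]$ for some $\eta_0>0$. Let $\Delta=(\delta_{ij})$, with zero diagonal, and let $\delta=\max|\delta_{ij}|$. The eigenvalues of $\Delta$ are real. If the largest one satisfies $\kappa\le(1-\gamma)\min_i\kappa_c(r_i)$, then*
$$1-f_I\le C\max_i\sum_j\delta_{ij}^2\le C\min\{n\delta^2,\delta\},\tag{5.4}$$
*where $C$ depends only on $\eta_0$ and $\gamma$.*

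*Proof.* We have $\sum_j|\delta_{ij}|=\max\pi_i-\min\pi_i\le1-2\eta_0$. This proves the second inequality, and bounds the spectral radius of $\Delta$ by $1-2\eta_0$.

The variable $\sigma_i-\pi_i=((I-\Delta)\xi)_i$ is orthogonal to $\xi_j$ for $j\neq i$. Hence $(I-\Delta)\Sigma=\Omega$ is diagonal, with $\Omega_{ii}=E\pi_i(1-\pi_i)\in[\eta_0/2,v_i]$. The symmetric matrix $\Omega^{1/2}\Sigma^{-1}\Omega^{1/2}$ is similar to $I-\Delta$. So the eigenvalues of $\Delta$ are real, and
$$\Omega/2\preceq\Sigma\preceq\Omega/(1-\kappa)\preceq V/(1-\kappa).$$
Thus (2.2) holds with $\eta=\eta_0/4$, and (3.6) gives $\Theta\le1-\gamma$. From $\Sigma=\Omega+\Delta\Sigma$ we get $s_i^2\le C\sum_j\delta_{ij}^2$. Finally, $\rho=0$ by Lemma 3.2(d), and Theorem 5.1 applies. ∎

**Remark 5.2.** For fixed $n$ and $\delta\to0$, the condition on $\kappa$ is automatic, since $\kappa\le n\delta$. We then recover [18, Theorem 6.2]. The bound $n\delta^2$ has the order of the leading term $\frac{n-2}{3}\frac{(1-2p)^2}{p(1-p)}\delta^2$ found in [18, (6.35)], when $n\ge3$ and $p\ne1/2$. Theorem 6.1 below shows that the bound $\delta$ is also attained.

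### 5.2. Unstable networks

**Theorem 5.2.** *If (2.2) holds and $\Theta\ge1+\gamma$, then*
$$D_2+\mathcal N+s\Gamma_2\ge c.\tag{5.5}$$
*Consequently, $\limsup f_I<1$ along any sequence of such networks with $\eta,\gamma$ fixed, $\Gamma_2$ bounded, and $\rho,s\to0$.*

*Proof.* We may assume that $s\Gamma_2$ is smaller than any prescribed constant. Since $s^3\le s\Gamma_2$, the same is then true of $s$. Choose $u\neq0$ with $r+u\in[0,1]^n$ and
$$\tfrac12u^TJu\ge(1+\gamma/2)\Psi(u).\tag{5.6}$$

We first show that $|u|\ge c/s$. Choose a constant $\epsilon>0$ such that $y^2/(2v_i)\le(1+\gamma/4)\psi_i(y)$ for $|y|\le\epsilon$. Write $u=u'+u''$, where $u''$ retains the entries exceeding $\epsilon$ in absolute value. Lemma 3.1 gives $|Ju''|\le Cs\sum_i|u_i''|\le Cs|u|^2$. Since $J\preceq V^{-1}$,
$$\tfrac12u^TJu=\tfrac12u'^TJu'+\tfrac12(u+u')^TJu''\le(1+\gamma/4)\Psi(u)+Cs|u|^3 .$$
Comparing with (5.6) and using $\Psi(u)\ge2|u|^2$ proves the claim.

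We next let a rare mode at $r+u$ carry part of the covariance. Let $t\in(0,1)$ be small, and put $\beta=t/|u|^2$. Then $\beta\le Cts^2\le1/2$. Let $P_u$ be the product distribution with mean $r+u$, and let $V_u$ be its covariance. Define
$$r'=r-\frac{\beta}{1-\beta}u,\qquad(1-\beta)\Sigma'=\Sigma-\beta V_u-\frac\beta{1-\beta}uu^T .$$
Direct calculation gives $\Sigma'_{ii}=r_i'(1-r_i')$ and
$$\Sigma'_{ij}-\Sigma_{ij}=\frac{\beta}{1-\beta}\Sigma_{ij}-\frac{\beta}{(1-\beta)^2}u_iu_j\qquad(i\ne j).$$
Since $\beta|u|\le Cts$, $|u_i|\le1$ and $s^2\sqrt{\Gamma_2}\le1$, it follows that
$$|r'-r|\le Cts,\qquad\|\Sigma'-\Sigma\|_F\le Ct,\qquad s'\le Cs,\qquad\Gamma_2'\le C(\Gamma_2+t^2).$$
Here primes denote quantities associated with $\Sigma'$. For small $t$, Lemma 5.1 applies with $\eta/2$. It gives a distribution $P'$ with mean $r'$, covariance $\Sigma'$, and $\mathcal N(P')\le C(s\Gamma_2+t^2)$. The mixture
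$$\nu=(1-\beta)P'+\beta P_u$$
has mean $r$ and covariance $\Sigma$.

To estimate $F(P')$, let $Y=B'-B$. The matrices $(I-B)\Sigma=TG^T$ and $(I-B')\Sigma'$ are upper triangular, so both are orthogonal to $Y$ in the Frobenius inner product. Subtracting them gives
$$\tfrac\eta2\|Y\|_F^2\le\langle Y,Y\Sigma'\rangle=\langle Y,(I-B)(\Sigma'-\Sigma)\rangle .$$
Thus $\|Y\|_F\le Ct$. If $e'$ is the residual (3.2) for $P'$, then
$$m^{P'}(x)-r-B(x-r)=e'+Y(x-r')+(I-B)(r'-r).$$
Hence $\mathcal L(P')\le C(s\Gamma_2+t^2)$, and (4.2) gives $F(P')-F(P)\le C(\mathcal N+s\Gamma_2+t^2)$.

For the other component, (5.6) and Lemma 3.1 give
$$F(P_u)=\Psi(u)-\tfrac12u^TJu-\tfrac12\operatorname{tr}(JV_u)\le-\gamma|u|^2+C\Gamma_2 .$$
Also $F(P)=D_1\ge0$, because $\operatorname{tr}(J\Sigma)=0$. By (2.1), (4.1) and the convexity of $F$,
$$D_2\ge F(P)-F(\nu)\ge\gamma t-Ct^2-C(\mathcal N+s\Gamma_2).$$
Choosing $t$ to be a small constant proves (5.5).

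For the last assertion, Lemma 3.2(a) gives $(1-\rho)\|a\|^2\le C\Gamma_2$. So $D_1$ is bounded and $\mathcal N\to0$, while $\liminf D_2>0$ by (5.5). ∎

## 6. Homogeneous networks

We now consider the all-to-all homogeneous networks of [18]. Fix $p,\kappa>0$ with $p+\kappa<1$, and let
$$\pi_i=p+\delta\sum_{j\ne i}\sigma_j,\qquad\delta=\frac{\kappa}{n-1}.\tag{6.1}$$
In this section $r=p/(1-\kappa)$ and $v=r(1-r)$ are scalars, $\kappa_c=\kappa_c(r)$, and constants may depend on $p$ and $\kappa$.

Let $h=(1-\kappa)/\delta$. Draw $Y\sim\mathrm{Beta}(hr,h(1-r))$, and let the neurons fire independently with probability $Y$. Given that $k$ of the other neurons fire, a neuron fires with probability $(hr+k)/(h+n-1)=p+k\delta$. This is therefore the unique positive distribution satisfying (6.1). Its firing rate is $r$, and
$$\lambda=1+\frac{n-1}{h+1}\to\frac1{1-\kappa},\qquad \Theta\to\frac{\kappa}{\kappa_c},\qquad s^2\asymp\frac1n .$$

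**Theorem 6.1.** *For the networks (6.1), put $\kappa_*=\min\{\kappa,\kappa_c\}$. Then*
$$\lim_{n\to\infty}f_I=\frac{\kappa_*+(1-\kappa)\log(1-\kappa_*)}{\kappa+(1-\kappa)\log(1-\kappa)}.\tag{6.2}$$
*If $\kappa<\kappa_c$ and $r\ne1/2$, then $c\delta\le1-f_I\le C\delta$ for all large $n$.*

*Proof.* Put $\phi(b)=\frac12\big[\frac b{1-\kappa}+\log(1-b)\big]$ and $L=\lim n/h=\kappa/(1-\kappa)$.

We first compute $D_1$. For a beta mixture,
$$a_{k+1}=E[Y-r\mid\sigma_1,\dots,\sigma_k]=\frac{\xi_1+\dots+\xi_k}{h+k},\qquad Ea_{k+1}^2=\frac{kv}{(h+k)(h+1)} .$$
Also $E|a_{k+1}|^3\le E|Y-r|^3=O(h^{-3/2})$, and $d(r+y\|r)=y^2/(2v)+O(|y|^3)$. Summing over $k$ gives
$$D_1\to\frac12\int_0^L\frac{y\,dy}{1+y}=\frac12\big[L-\log(1+L)\big]=\phi(\kappa).\tag{6.3}$$
The same calculation applies when the mean merely converges to $r$.

Let $Z=\sum_i\xi_i/\sqrt{nv}$, so that $E_{P_2}Z^2=E_PZ^2=\lambda$. The Gibbs variational inequality gives
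$$D_1-D_2=D(P_2\|P_1)\ge b\lambda/2-\log E_{P_1}e^{bZ^2/2}.$$
By Chernoff's bound and (3.5), $P_1(|Z|\ge z)\le2e^{-\kappa_cz^2/2}$. For $0<b<\kappa_c$, uniform integrability and the central limit theorem give $E_{P_1}e^{bZ^2/2}\to(1-b)^{-1/2}$. Letting $b\uparrow\kappa_*$, we obtain
$$\liminf(D_1-D_2)\ge\phi(\kappa_*).$$
Since $D_2\ge0$, this proves (6.2) when $\kappa\le\kappa_c$.

Suppose that $\kappa>\kappa_c$, which forces $r\ne1/2$. Put $L_c=\kappa_c/(1-\kappa_c)$ and $t=v(L-L_c)/(1-2r)^2$. Replace $Y$ by a variable that equals $1-r$ with probability $t/n$, and otherwise has a beta distribution with mean $r'$ and parameter sum $h'$. For large $n$, we can choose $r'$ and $h'$ to preserve the mean and variance of $Y$. Then $r'=r+O(1/n)$ and $n/h'\to L_c$.

The resulting distribution $\nu$ has the same mean and covariance as $P$, so $D_1-D_2\le D(\nu\|P_1)$. Convexity, (6.3) and the equality case of (3.5) give
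$$\begin{aligned}D(\nu\|P_1)&\le\tfrac12\big[L_c-\log(1+L_c)\big]+n\,d(r'\|r)+t\,d(1-r\|r)+o(1)\\&=\tfrac12\big[L_c+\log(1-\kappa_c)\big]+\tfrac{\kappa_c}2(L-L_c)+o(1)=\phi(\kappa_c)+o(1).\end{aligned}$$
This completes the proof of (6.2).

Finally, let $\kappa<\kappa_c$ and $r\ne1/2$. The upper bound on $1-f_I$ is Corollary 5.1. For the lower bound, write $\log(P/P_1)=H(\sum_i\sigma_i)$ and $\ell(y)=\log\frac y{1-y}$. By (6.1),
$$H(k+1)-H(k)=\ell(p+k\delta)-\ell(r).$$
The fourth differences of $H$ are uniformly $O(\delta^3)$. Its third difference at $\lfloor nr\rfloor$ is $\delta^2(\ell''(r)+o(1))$, and $\ell''(r)\ne0$. Newton's interpolation formula gives
$$H=(\text{a quadratic in }Z)+b_nZ^3+O\big((1+Z^4)/n\big),\qquad|b_n|\asymp n^{-1/2}.$$

By the central limit theorems for binomial and beta variables, $Z$ converges in law under $P$ to a nondegenerate Gaussian $Z_\infty$. Also $E_PZ^4=O(1)$. Choose bounded continuous functions $g_0,\dots,g_3$ with $Eg_k(Z_\infty)Z_\infty^j=\mathbf 1\{j=k\}$ for $0\le j,k\le3$. The corresponding matrix under $P$ tends to the identity. So, for large $n$, a uniformly bounded linear combination $g$ of these functions satisfies $E_P[g(Z)Z^j]=\mathbf 1\{j=3\}$ for $0\le j\le3$.

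Put $b=E_P[g(Z)H]=b_n+O(1/n)$. For a small constant $\epsilon>0$, let $\nu=(1-\epsilon b\,g(Z))P$. This is an exchangeable distribution with the same first two moments of $Z$ as $P$, and hence with the same mean and covariance. By (2.1),
$$D_2\ge D(P\|P_1)-D(\nu\|P_1)=\epsilon b^2-D(\nu\|P)\ge(\epsilon-C\epsilon^2)b^2\ge c/n .$$
Together with (6.3), this gives $1-f_I\ge c\delta$. ∎

**Remark 6.1.** These networks have $\rho=0$ and $s^2\asymp\delta$, so the term $s^2$ in (5.1) cannot be replaced by $o(s^2)$. For $p=0.01$ and $\kappa=0.8$, the limit (6.2) is about $0.49$. For fixed $\kappa$, it tends to zero as $p\to0$. Yet for each fixed $p$, linearity is exact, $\delta/p\to0$, and the interactions of order $k$ are $O(\delta^{k-1})$ uniformly in $n$ [18, Lemma 6.1]. Thus the hierarchy of interactions alone does not ensure success in large groups.

## 7. Discussions

### 7.1. Group size

Suppose that all neurons have rate $r\ne1/2$ and all pairs have correlation coefficient $\bar c>0$. By the equality case of (3.6), the condition $\Theta<1$ becomes
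$$(n-1)\bar c<\frac{\kappa_c(r)}{1-\kappa_c(r)} .$$
For $r=0.05$, the right side is about $0.45$. With the average correlation $\bar c\approx0.0032$ reported in [14] at this rate, the critical size is about $140$. That recording contains $159$ neurons, and the fitted model was found to be bimodal. The comparison is only indicative, since the recorded population is not homogeneous.

### 7.2. Scope of the estimates

The constants deteriorate as $\eta$ or $\gamma$ tends to zero. Our estimates therefore do not cover firing probabilities that tend to zero, or covariance eigenvalues that diverge with $n$. The critical case $\Theta\to1$ is treated only for the networks (6.1). We do not know whether the error $s$ on the left of (5.1) can be improved to $s^2$. Finally, the results concern distributions of firing patterns. We do not prove that any particular biophysical dynamics produces a small $\rho$; numerical and experimental evidence for approximate linearity is given in [18, 19].

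## 8. Conclusion

For populations whose covariance eigenvalues are bounded above and below, and whose stability index is below one by a fixed margin, the fraction of multi-information missed by the second order MaxEnt model is comparable to the nonlinearity index, up to errors that vanish with $s$. This holds uniformly in the number of neurons. In that regime, with $s\to0$, the mechanism proposed in [18] is necessary as well as sufficient, once linearity is understood in the mean square sense of (3.2). Above the threshold by a fixed margin, and with bounded total squared covariance, even exact linearity leaves $f_I$ bounded away from one as $s\to0$.

## Appendix A. Proof of Lemma 5.1

We construct a nearly linear distribution from a trial covariance, and then adjust the trial covariance by a fixed point argument.

**The construction.** Let $\mathcal K$ be the compact convex set of symmetric matrices $X$ with zero diagonal such that
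$$\|X\|_{op}\le\eta/2,\qquad\text{every row of $X$ has norm at most }s,\qquad\|X\|_F^2\le\Gamma_2 .$$
For $X\in\mathcal K$, the matrix $\Sigma'=\Sigma+X$ satisfies (2.2) with $\eta/2$. It has $s'\le2s$ and $\Gamma_2'\le4\Gamma_2$. In this Appendix, $B,G,W,T$ are the factors of $\Sigma'$, and we apply Lemma 3.1 to them.

Fix a smooth, compactly supported function $\chi:\mathbb R\to[-\eta/2,\eta/2]$ with $\chi(y)=y$ near zero. Then $h(y)=\chi(y)-y$ satisfies $|h(y)|+|h'(y)|\le Cy^2$ and $|h''|\le C$. With independent uniform variables $U_i$, define
$$\zeta_i=\mathbf 1\{U_i\le r_i\}-r_i,\qquad\alpha=W\zeta,\qquad g_i=h(\alpha_i)-Eh(\alpha_i),\qquad w=\alpha+g .$$
The vector $w$ is predictable, and $w_i=\chi(\alpha_i)-E\chi(\alpha_i)$. Thus $Ew_i=0$, $|w_i|\le\eta$ and $E|w_i|\le Cs$.

Set $x_i=\mathbf 1\{U_i\le r_i+w_i\}$. Then $Ex=r$, and
$$x-r=\zeta+w+N=G\zeta+g+N,$$
where the $N_i$ are martingale differences. Exactly as in (4.4), the matrices $ENN^T$ and $\Lambda=E\zeta N^T$ are diagonal, with entries of absolute value at most $Cs$.

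**The truncation error.** Since $E\alpha_i^4\le C(s_i')^4$, we have
$$\|g\|^2\le Cs^2\Gamma_2.\tag{A.1}$$
Let $y$ be a unit vector. Switching the value of $\zeta_k$ changes $y^Tg$ by at most
$$\Big|\sum_iy_ih'(\alpha_i)W_{ik}\Big|+C\sum_i|y_i|W_{ik}^2 .$$
The matrix $(W_{ik}^2)$ has row and column sums at most $Cs^2$, and hence operator norm at most $Cs^2$. The Efron–Stein inequality for the independent variables $\zeta_k$ gives
$$\operatorname{Var}(y^Tg)\le C\|W\|_{op}^2\sum_iy_i^2Eh'(\alpha_i)^2+Cs^4\le Cs^4.\tag{A.2}$$

**Matching the covariance.** Put $z=G\zeta+N$, so that $\|\operatorname{Cov}z\|_{op}\le C$. The matrix $\operatorname{Cov}x-\Sigma'$ has zero diagonal. Off the diagonal, it agrees with
$$G(V-T)G^T+W\Lambda+\Lambda W^T+E[gz^T]+E[zg^T]+E[gg^T].$$
Each of these six terms has operator norm at most $Cs$, rows of norm at most $Cs^2$, and Frobenius norm at most $Cs\sqrt{\Gamma_2}$. For the first three terms, this follows from Lemma 3.1. For the last three, it follows from (A.1), (A.2) and the inequalities
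$$\|E[gz^T]\|_{op}^2\le\|\operatorname{Cov}g\|_{op}\|\operatorname{Cov}z\|_{op},\qquad\|E[gz^T]\|_F^2\le\|g\|^2\|\operatorname{Cov}z\|_{op},$$
which also hold with $g$ in place of $z$.

Deleting the diagonal at most doubles the operator norm, and does not increase the other two norms. Hence, for $s\le s_0(\eta)$, the map
$$X\longmapsto\Sigma+X-\operatorname{Cov}x$$
sends $\mathcal K$ into itself. It is continuous, because $W$ depends continuously on $X$ and the law of $(\zeta,x)$ depends continuously on $W$. Brouwer's theorem gives a fixed point, at which $\operatorname{Cov}x=\Sigma$. Let $P^*$ be the corresponding law of $x$.

**Near linearity.** We have $m_i^{P^*}(x)-r_i=E[w_i\mid x_1,\dots,x_{i-1}]$. The least squares predictor of this quantity does at least as well as $(B(x-r))_i$. Jensen's inequality and the identity $BG=W$ therefore give
$$\mathcal N(P^*)\le\|w-B(x-r)\|^2=\|G^{-1}g-BN\|^2\le Cs^2\Gamma_2+Cs\|B\|_F^2\le Cs\Gamma_2.\qquad∎$$
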